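\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\FF{\mathbb{F}}
\def\SP{\mathcal{S}}
\DeclareMathOperator{\chr}{char}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{An elementary proof of the Bessmertny{\u\i} realization theorem over any field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Elsinger, Orzel, and Welters determined which square matrices of multivariate rational functions over a field are Schur complements of affine linear matrix pencils, and for which of them the pencil can be taken symmetric, homogeneous, or both. We give a short, self-contained proof of their whole theorem, including the case of characteristic two. First, one explicit block matrix shows that $F$ is the Schur complement of a (symmetric) pencil if and only if $F=W^TPW$ for a rational matrix $W$ and a (symmetric) pencil $P$. Second, the affine statements are read off from this criterion. In characteristic two, the restriction on the diagonal of $F$ says only that the cross terms of a symmetric form vanish. Finally, the homogeneous statements are the affine ones in one variable fewer.
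\end{abstract}

\section{Introduction}\label{sec:intro}

Fix a field $\FF$ and indeterminates $z=(z_1,\ldots,z_n)$, and put $z_0=1$. We write $\FF[z]$ for the polynomial ring and $\FF(z)$ for its field of fractions. The set $\FF(z)_d$ consists of $0$ and the quotients $p/q$ of nonzero homogeneous polynomials with $\deg p-\deg q=d$. A matrix is called constant if its entries lie in $\FF$, and invertible if it is invertible over $\FF(z)$. Transposes are denoted by $A^T$, and $A^{-T}=(A^{-1})^T$. The terminology below is that of \cite{EOW25}.

\begin{Def}
A \textbf{pencil} is a square matrix $A=A_0+z_1A_1+\cdots+z_nA_n$ with constant coefficients $A_j$. It is \textbf{symmetric} if every $A_j$ is symmetric, and \textbf{homogeneous} if $A_0=0$.
\end{Def}

\begin{Def}
A \textbf{Bessmertny{\u\i} realization (BR)} of $F\in\FF(z)^{k\times k}$ is a representation
\[
F=A/A_{22}:=A_{11}-A_{12}A_{22}^{-1}A_{21},
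\]
where $A=[A_{ij}]_{i,j=1,2}$ is a pencil in block form with $A_{22}$ invertible. We speak of an \textbf{SBR}, an \textbf{hBR}, or an \textbf{hSBR} when $A$ is symmetric, homogeneous, or both, respectively.
\end{Def}

Our purpose is to give a simple proof of the following result.\footnote{The arXiv version of \cite{EOW25} omits the square on the first summand in \eqref{eq:S}. This is a misprint, since the span would then be all of $\FF(z)$. The square is present in the proof given there and in the restatement \cite[Theorem 1]{SBW26}.}

\begin{theorem}[Elsinger, Orzel, and Welters \cite{EOW25}]\label{thm:main}
Let $n\geq1$ and $F\in\FF(z)^{k\times k}$.
\begin{itemize}
\item[\textup{(a)}] $F$ has a BR.
\item[\textup{(b)}] $F$ has an hBR exactly when $F\in\FF(z)_1^{k\times k}$.
\item[\textup{(c)}] $F$ has an SBR exactly when $F^T=F$ and one of the following holds: \textup{(i)} $n=1$; \textup{(ii)} $\chr\FF\neq2$; \textup{(iii)} $n\geq2$, $\chr\FF=2$, and every diagonal entry of $F$ belongs to
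\begin{equation}\label{eq:S}
\SP=\Span_{\FF}\{g_0^2+z_1g_1^2+\cdots+z_ng_n^2: g_j\in\FF(z)\}.
\end{equation}
\item[\textup{(d)}] $F$ has an hSBR exactly when $F\in\FF(z)_1^{k\times k}$, $F^T=F$, and one of the following holds: \textup{(i)} $n\leq2$; \textup{(ii)} $\chr\FF\neq2$; \textup{(iii)} $n\geq3$, $\chr\FF=2$, and every diagonal entry of $F$ belongs to
\begin{equation}\label{eq:Sh}
\SP_h=\Span_{\FF}\{z_1g_1^2+\cdots+z_ng_n^2: g_j\in\FF(z)_0\}.
\end{equation}
\end{itemize}
\end{theorem}

The next example, also from \cite{EOW25}, shows that the condition on the diagonal is a real restriction.

\begin{example}\label{ex:none}
If $\chr\FF=2$, then none of the $1\times1$ matrices $[z_1z_2]$, $[z_1z_2/z_3]$, and $[z_1z_2+z_3]$ has an SBR.
\end{example}

Over $\mathbb{C}$, the theorem goes back to Bessmertny{\u\i} \cite{Bes02}; see also \cite{SW21}. The proof for arbitrary fields in \cite{EOW25} has three parts. Realizations are built from a calculus of seven operations on Schur complements. Necessity in (c)(iii) is proved by adapting elimination algorithms of Grenet, Monteil, and Thomass\'e \cite{GMT13} in quotients of polynomial rings. Sufficiency in (c)(iii) comes from showing that the matrices with an SBR form an ample subspace of a Jordan algebra.

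The simplest earlier proof that we know is due to Sinha Babu and Welters \cite{SBW26}. They take over the Schur complement calculus of \cite{EOW25} and replace the necessity argument by differential algebra. Using a block inversion formula and Albert's congruence theorems \cite{Alb38}, they show that in characteristic two the partial derivatives of a scalar function with an SBR lie in $\FF(z_1^2,\ldots,z_n^2)$. They then recover the function from its derivatives by computing the field of constants.

We derive both directions from a single criterion, valid over every field.

\begin{theorem}\label{thm:criterion}
A matrix $F\in\FF(z)^{k\times k}$ has a BR \textup{(}respectively, an SBR\textup{)} if and only if
\[
F=W^TPW
\]
for some $r\geq1$, some $W\in\FF(z)^{r\times k}$, and some $r\times r$ pencil \textup{(}respectively, symmetric pencil\textup{)} $P$.
\end{theorem}

The point is that $W$ is an arbitrary rational matrix. This makes such factorizations easy to write down, and their diagonal entries easy to compute. One block matrix then takes the place of the Schur complement calculus and the Jordan algebra, and necessity in (c)(iii) becomes the one-line identity \eqref{eq:cross}. No derivations, determinants, normal forms, or field extensions are needed, and no cited result is used in the proofs.

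The ingredients have precedents. Writing a Schur complement as $W^TAW$ is standard, and its Hermitian form underlies the kernel decompositions in \cite{KV03}. Pencils placed between vectors of monomials occur over $\mathbb{R}$ in Bessmertny{\u\i}'s product polarization theorem \cite{Bes21}. Lemma \ref{lem:lin} is the familiar existence of a linear representation (see \cite{HMS18}), which we prove with the trees of monomials used for determinantal representations in \cite{PH15,BDDHP16}. The matrix \eqref{eq:A} is a bordered saddle-point matrix, closely related to the symmetric block Kronecker pencils of the one-variable theory \cite{FPS16}. From \cite{EOW25} we keep the separation of the diagonal from the off-diagonal entries, the treatment of $n=1$ through $p/q=pq/q^2$, and dehomogenization. Finally, \cite{SBW26} already uses the fact that in characteristic two a constant symmetric form takes its values in the span of the squares. There it is applied to the derivatives of $F$, whereas we apply it to $F$ itself. Our contribution is to organize these ideas around Theorem \ref{thm:criterion}, so that the rest of the machinery can be dropped.

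Sec.\ \ref{sec:criterion} proves Theorem \ref{thm:criterion}, and Sec.\ \ref{sec:main} deduces Theorem \ref{thm:main}. Sec.\ \ref{sec:examples}, which is not needed for either theorem, justifies Example \ref{ex:none} and illustrates the construction.

\section{Schur complements and congruence}\label{sec:criterion}

In this section and in Subsec.\ \ref{sec:affine} we also allow $n=0$, in which case $\FF(z)=\FF$. For $\alpha\in(\mathbb{N}\cup\{0\})^n$ we write $z^\alpha=z_1^{\alpha_1}\cdots z_n^{\alpha_n}$ and $|\alpha|=\alpha_1+\cdots+\alpha_n$.

\subsection{Linearizing a rational matrix}

\begin{lemma}\label{lem:lin}
Every $W\in\FF(z)^{r\times k}$ can be written as $W=CM^{-1}E$, where $M$ is an invertible pencil and $C,E$ are constant matrices.
\end{lemma}

\begin{proof}
Choose a common denominator $q\neq0$ and an integer $d$ such that
\[
q=\sum_{|\alpha|\leq d}q_\alpha z^\alpha,\qquad
qW=\sum_{|\alpha|\leq d}W_\alpha z^\alpha,
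\]
with $q_\alpha\in\FF$ and $W_\alpha\in\FF^{r\times k}$. For each $\alpha\neq0$, fix one factorization $z^\alpha=z_{j(\alpha)}z^{\alpha'}$ with $j(\alpha)\geq1$. Given $u\in\FF(z)^k$, consider the following equations in unknown vectors $x_\alpha\in\FF(z)^k$, $|\alpha|\leq d$:
\begin{equation}\label{eq:system}
\sum_{|\alpha|\leq d}q_\alpha x_\alpha=u,\qquad
x_\alpha-z_{j(\alpha)}x_{\alpha'}=0\quad(0<|\alpha|\leq d).
\end{equation}
There are as many equations as unknowns, and the coefficients have degree at most one. Thus \eqref{eq:system} reads $Mx=Eu$, where $x$ is the column of the $x_\alpha$, $M$ is a pencil, and $E=[\,I_k\ \ 0\,]^T$.

By induction on $|\alpha|$, the second group of equations says that $x_\alpha=z^\alpha x_0$ for all $\alpha$. The first equation then says that $qx_0=u$. So the system has the unique solution $x_\alpha=z^\alpha u/q$, and the case $u=0$ shows that $M$ is invertible. If $C$ is the block row of the matrices $W_\alpha$, then $CM^{-1}Eu=\sum_\alpha W_\alpha x_\alpha=Wu$ for every $u$.
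\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}

\begin{proof}
Suppose that $F=A/A_{22}$ for a pencil $A$, and put
\[
W=\begin{bmatrix}I_k\\-A_{22}^{-1}A_{21}\end{bmatrix}.
\qquad\text{Then}\qquad
AW=\begin{bmatrix}F\\0\end{bmatrix},
\]
so $W^TAW=F$ and we can take $P=A$.

Conversely, suppose that $F=W^TPW$ for a pencil $P$. Write $W=CM^{-1}E$ by Lemma \ref{lem:lin}, put $Q=C^TPC$, and define
\begin{equation}\label{eq:A}
A=\left[\begin{array}{c|c}A_{11}&A_{12}\\\hline A_{21}&A_{22}\end{array}\right]
=\left[\begin{array}{c|cc}
0&0&E^T\\\hline
0&Q&-M^T\\
E&-M&0
\end{array}\right].
\end{equation}
Since $C$ and $E$ are constant, $A$ is a pencil, and it is symmetric if $P$ is. Multiplying out shows that $A_{22}$ has the inverse
\[
A_{22}^{-1}=-\begin{bmatrix}0&M^{-1}\\M^{-T}&M^{-T}QM^{-1}\end{bmatrix}.
\]
Hence $A/A_{22}=E^TM^{-T}QM^{-1}E=W^TPW=F$.
\end{proof}

\section{The proof of Theorem \ref{thm:main}}\label{sec:main}

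\subsection{Affine realizations}\label{sec:affine}

Here condition (c)(i) is to be read as $n\leq1$. Over any field, the space $\SP$ in \eqref{eq:S} is the $\FF$-span of the functions $z_jg^2$ with $0\leq j\leq n$ and $g\in\FF(z)$. The following lemma merges the three cases of (c).

\begin{lemma}\label{lem:S}
If $\chr\FF\neq2$ or $n\leq1$, then $\SP=\FF(z)$.
\end{lemma}

\begin{proof}
Let $f=p/q$ with $p,q\in\FF[z]$. If $\chr\FF\neq2$, then $f=\bigl(\frac{f+1}{2}\bigr)^2-\bigl(\frac{f-1}{2}\bigr)^2$. If $n\leq1$, then $f=pq/q^2$, and each monomial of $pq$ is a square or $z_1$ times a square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}\textup{(a)} and \textup{(c)}]
(a): Apply Theorem \ref{thm:criterion} to
\[
F=\begin{bmatrix}I_k\\F\end{bmatrix}^T
\begin{bmatrix}0&I_k\\0&0\end{bmatrix}
\begin{bmatrix}I_k\\F\end{bmatrix}.
\]

(c): By Lemma \ref{lem:S} and Theorem \ref{thm:criterion}, we must show that $F=W^TPW$ for some rational $W$ and some symmetric pencil $P$ if and only if $F^T=F$ and $F_{ii}\in\SP$ for all $i$.

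Let $F=W^TPW$ with $P$ a symmetric pencil. Then $F^T=F$. If $\chr\FF\neq2$, then $F_{ii}\in\SP$ by Lemma \ref{lem:S}. If $\chr\FF=2$ and $w$ is the $i$th column of $W$, then
\begin{equation}\label{eq:cross}
F_{ii}=w^TPw=\sum_aP_{aa}w_a^2+2\sum_{a<b}P_{ab}w_aw_b=\sum_aP_{aa}w_a^2.
\end{equation}
This lies in $\SP$ because each entry $P_{aa}$ is an $\FF$-linear combination of $z_0,\ldots,z_n$.

Conversely, let $F^T=F$ with all $F_{ii}\in\SP$. Let $U$ be the strictly upper triangular part of $F$, and let $e_1,\ldots,e_k$ be the standard basis of $\FF^k$. Expanding each diagonal entry in the functions that span $\SP$ gives
\[
F=U+U^T+\sum_{t=1}^s c_tz_{j_t}\,g_t^2\,e_{i_t}e_{i_t}^T,
\qquad c_t\in\FF,\quad g_t\in\FF(z).
\]
Let $D=\diag(c_1z_{j_1},\ldots,c_sz_{j_s})$, and let $V$ be the $s\times k$ matrix with rows $g_te_{i_t}^T$. Then
\[
F=U+U^T+V^TDV=
\begin{bmatrix}I_k\\U\\V\end{bmatrix}^T
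\begin{bmatrix}0&I_k&0\\I_k&0&0\\0&0&D\end{bmatrix}
\begin{bmatrix}I_k\\U\\V\end{bmatrix},
\]
and the middle factor is a symmetric pencil.
\end{proof}

\subsection{Homogeneous realizations}

\begin{proof}[Proof of Theorem \ref{thm:main}\textup{(b)} and \textup{(d)}]
The $n-1$ quotients $y=(z_1/z_n,\ldots,z_{n-1}/z_n)$ are algebraically independent over $\FF$, so we may treat them as indeterminates. The homogeneous polynomials of degree $d$ in $z$ are exactly the products $z_n^d\,p(y)$ with $p$ a polynomial of degree at most $d$. Therefore
\[
\FF(z)_0=\FF(y),\qquad \FF(z)_1=z_n\FF(y).
\]
Likewise, the homogeneous pencils in $z$ are exactly the matrices $A=z_nB$ with $B$ a pencil in $y$. Here $A$ is symmetric if and only if $B$ is, $A_{22}$ is invertible if and only if $B_{22}$ is, and in that case $A/A_{22}=z_n(B/B_{22})$.

Thus $F$ has an hBR (respectively, an hSBR) if and only if $z_n^{-1}F$ has entries in $\FF(y)$ and has a BR (respectively, an SBR) in the variables $y$. Now (b) follows from (a) in $n-1$ variables. Statement (d) follows from (c) in $n-1$ variables, because the space \eqref{eq:S} formed in the variables $y$ satisfies
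\[
z_n\Span_{\FF}\{g_0^2+y_1g_1^2+\cdots+y_{n-1}g_{n-1}^2:g_j\in\FF(y)\}=\SP_h.\qedhere
\]
\end{proof}

\section{Justifying Example \ref{ex:none}}\label{sec:examples}

Membership in $\SP$ can be decided by inspecting exponents. The following test is implicit in \cite[Sec.\ 5]{EOW25}.

\begin{proposition}\label{prop:test}
Let $\chr\FF=2$ and $p,q\in\FF[z]$ with $q\neq0$. Then $p/q\in\SP$ if and only if every monomial of $pq$ has at most one odd exponent.
\end{proposition}

\begin{proof}
The space $\SP$ is closed under multiplication by squares, so $p/q\in\SP$ if and only if $h=pq\in\SP$. Every monomial with at most one odd exponent lies in $\SP$, which proves sufficiency.

Conversely, let $h\in\SP$. Clearing denominators gives a nonzero polynomial $b$ such that $b^2h$ is an $\FF$-linear combination of terms $z_jg^2$ with $g\in\FF[z]$. In characteristic two, the square of a polynomial has only even exponents. Hence no monomial of $b^2h$ has two or more odd exponents. Let $h'$ be the sum of the terms of $h$ with two or more odd exponents. Multiplication by $b^2$ preserves the parity of every exponent, so $b^2h'$ is the sum of the terms of this kind in $b^2h$. Thus $b^2h'=0$, and $h'=0$.
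\end{proof}

For the three functions in Example \ref{ex:none}, the product $pq$ is $z_1z_2$, $z_1z_2z_3$, and $z_1z_2+z_3$, respectively. Each fails the test, so by Theorem \ref{thm:main}(c) none has an SBR. We end with a function for which the construction succeeds over every field.

\begin{example}
Let $F=[z_1z_2^2/(1+z_2)^2]$. Then $F=W^TPW$ with $P=[z_1]$ and $W=[z_2/(1+z_2)]$. Only the monomials $1$ and $z_2$ are needed in \eqref{eq:system}, which gives
\[
M=\begin{bmatrix}1&1\\-z_2&1\end{bmatrix},\qquad
E=\begin{bmatrix}1\\0\end{bmatrix},\qquad
C=\begin{bmatrix}0&1\end{bmatrix}.
\]
By \eqref{eq:A}, $F=A/A_{22}$ for the symmetric pencil
\[
A=\left[\begin{array}{c|cccc}
0&0&0&1&0\\\hline
0&0&0&-1&z_2\\
0&0&z_1&-1&-1\\
1&-1&-1&0&0\\
0&z_2&-1&0&0
\end{array}\right].
\]
\end{example}

\end{document}
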